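# The critical decay rate of the ambiguity radius in iterative risk-constrained MPC with finitely supported uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust iterative model predictive control (MPC) scheme of Zolanvari and Cherukuri deletes a stored trajectory once new data fail to certify it. We study how the ambiguity sets must shrink for this scheme to reach the optimum. We assume that the uncertainty has finite support and that no event has probability equal to the risk level $\beta$. The ambiguity sets are norm balls around the empirical distribution, iterations have bounded length, and the horizon creates no spurious local minima. Suppose trajectories approach the risk boundary at no more than $m\ge2$ states. Then a radius proportional to $N^{-a}$ after $N$ samples gives almost sure convergence on every such problem if and only if $a\le1/p_*(m,\beta)$. Here $p_*>m$ is the Brownian exit exponent of an explicit cone, and $p_*=\infty$ if $m\beta\ge1$. For every faster decay, including the standard $N^{-1/2}$, there is a convex linear-quadratic problem with almost surely linear regret. Rounding the standard radius up to a geometric grid restores convergence for all $m$ and $\beta$.

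## I. Introduction

A robot that repeats a task among uncertain obstacles learns two things at once: the law of the obstacles and a good route. The scheme of Zolanvari and Cherukuri [1] couples the two. Samples define an ambiguity set, this set certifies past trajectories, and the certified trajectories form the terminal set of an MPC problem. A trajectory that loses its certificate is deleted.

The authors of [1] ask how the ambiguity sets should be adapted for the iterations to converge to the optimum. One might expect any reliable sets that shrink to the true distribution to work. We show that this is false, and we find the exact condition for finitely supported uncertainty and radii that decay as a power of the sample size.

*Literature review:* Learning MPC was introduced in [4]. For linear systems with known constraints, its fixed points are optimal under a constraint qualification and can be suboptimal without one [5]. The risk-constrained schemes [1]–[3] share the deletion rule above. They are recursively feasible and safe, and each iteration approaches the target. Across iterations, [1] states that the cost does not increase when ambiguity sets are nested and the value function is continuous at the target. Nestedness is also assumed for recursive feasibility in [6]. To our knowledge, convergence of these schemes to the optimum has been neither proved nor disproved.

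Our analysis uses exit times from cones, studied for Brownian motion in [7], [8] and for random walks in [9]. Survival in a fixed cone under a vanishing drift is treated in [10]. In our setting, the controller selects a new cone in every iteration, using the data that drive the walk. The trajectories that are never deleted are analogous to the cone points of Brownian paths [11], [12].

*Setup and contributions:* We analyze the algorithm of [1] without modification, under the assumptions listed in the abstract.

First, we identify the critical decay rate $1/p_*(m,\beta)$, including the boundary case (Theorem V.5). For instance,
$$p_*(2,\beta)=\frac{\pi}{\arccos(\beta/(1-\beta))}>2\qquad(\beta<1/2).$$
Thus, two active risk constraints already suffice to defeat the radius $N^{-1/2}$.

Second, we show that the loss of stored trajectories is generic. Consider nonlinear problems whose unique optimizer has binding risk constraints with a large enough exit exponent. For almost every distribution, the best stored cost fails to converge to the optimal cost (Theorem V.6).

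Third, we prove convergence whenever the radius decreases in sufficiently large steps. This also holds for Wasserstein balls on a general compact support (Theorem V.7). In the example of Section VI, the radius $\sqrt{\log N/N}$ gives linear regret, and every convergent power law is slower than $j^{-1/m}$ in the iteration count $j$. Rounding the former radius up by at most one percent gives the error $O(\sqrt{\log j/j})$.

## II. Preliminaries

*1) Notation:* Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the vector of ones. We write $\mu h=\int h\,d\mu$. The positive constants $c,C$ may change from line to line. We abbreviate "almost surely" as a.s.

*2) Conditional value-at-risk:* For $\beta\in(0,1)$,
$$\operatorname{CVaR}^\mu_\beta[Z]=\min_{s\in\mathbb R}\{s+\beta^{-1}\mathbb E^\mu[Z-s]_+\}.\tag{1}$$
Any $s$ with $\mu(Z>s)\le\beta\le\mu(Z\ge s)$ is a minimizer. One such point is the left $(1-\beta)$-quantile $\operatorname{VaR}^\mu_\beta[Z]$.

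*3) Exit exponents:* Let $\Gamma$ be a nonsingular $m\times m$ correlation matrix, $m\ge2$. Let $\lambda_1$ and $\phi>0$ be the first Dirichlet eigenvalue and eigenfunction of the spherical section of the cone $\Gamma^{-1/2}(0,\infty)^m$. The *exit exponent* $p(\Gamma)$ is the positive root of
$$p(p+m-2)=\lambda_1 .$$
It is continuous in $\Gamma$, by the Rayleigh characterization of $\lambda_1$. Also $p(I)=m$, and $p(\Gamma)=\pi/\arccos(-\Gamma_{12})$ when $m=2$; see [9].

Let $k_t(x,y)$ be the Dirichlet heat kernel of this cone. As $x\to0$, the ratio $k_1(x,y)/(|x|^{p(\Gamma)}\phi(x/|x|))$ converges to a positive function of $y$ ([7, Lemma 1]; see [8, Lemma 5.3]). By scaling and Fatou's lemma, a Brownian motion $B$ with covariance $\Gamma$ therefore satisfies
$$\liminf_{\Lambda\to\infty}\Lambda^{p(\Gamma)}\Pr\big(B_s>-\mathbf 1\ \ \forall s\le\Lambda^2,\ \ B_{\Lambda^2}>\Lambda\mathbf 1\big)>0.\tag{2}$$

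For $0\le b<1/m$, let $\Gamma_{m,b}$ be the correlation matrix with all off-diagonal entries equal to $-b/(1-b)$. Its cone is the orthant stretched along the diagonal by the factor $(1-mb)^{-1/2}$. These cones shrink strictly to a ray as $b\uparrow1/m$. Hence $p(\Gamma_{m,b})$ increases strictly and continuously from $m$ to $\infty$. Define
$$p_*(m,\beta):=\begin{cases}p(\Gamma_{m,\beta}),&m\beta<1,\\ \infty,&m\beta\ge1.\end{cases}$$

## III. Problem Statement

As in [1], consider
$$\begin{aligned}J^*:=\inf\ &\textstyle\sum_{t\ge0}r(x_t,u_t)\\ \text{s.t. }&x_{t+1}=f(x_t,u_t),\quad x_t\in\mathcal X,\quad u_t\in\mathcal U,\quad x_0=x_S,\\ &\rho(x_t):=\operatorname{CVaR}^{\mathbb P}_\beta[g(x_t,w)]\le\delta .\end{aligned}\tag{3}$$
The sets $\mathcal X,\mathcal U$ and the support $\mathcal W$ of $\mathbb P$ are compact, and $f,g,r$ are continuous. The target $x_F\ne x_S$ satisfies $f(x_F,0)=x_F$. The cost $r\ge0$ vanishes exactly at $(x_F,0)\in\mathcal X\times\mathcal U$.

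A trajectory is *admissible* if it satisfies the first line of constraints and rests at $(x_F,0)$ after a finite time, its *length*. It is *feasible* if it also satisfies the risk constraint. Trajectories are compared in the supremum norm.

A state $x$ is *robustly safe* if $\max_wg(x,w)\le\delta$, and *exposed* otherwise. A *contact* is an exposed state with $\rho(x)=\delta$.

**Assumption III.1** *(Finite support):* The set $\mathcal W$ is finite, and no subset of it has probability exactly $\beta$. •

For a given $\mathbb P$, the second condition excludes finitely many values of $\beta$.

## IV. Distributionally Robust Risk-constrained Iterative MPC

### A. Components of the Iterative Framework

*1) Data and ambiguity sets:* The samples $\hat w_1,\hat w_2,\dots$ are i.i.d. with law $\mathbb P$. The first $N$ of them generate the $\sigma$-field $\mathcal F_N$ and have empirical distribution $\hat{\mathbb P}_N$. Set
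$$\mathcal D_N:=\{\mu\in\mathcal P(\mathcal W):\|\mu-\hat{\mathbb P}_N\|\le\theta_N\},\qquad \rho_N(x):=\sup_{\mu\in\mathcal D_N}\operatorname{CVaR}^\mu_\beta[g(x,w)].$$
For finite $\mathcal W$, the norm is arbitrary. This covers the total variation balls used in the simulation of [1]. For infinite $\mathcal W$, we use the 1-Wasserstein distance.

*2) Schedules:* A *schedule* is a deterministic, positive, nonincreasing sequence $\theta_N\to0$. It is *$a$-smooth*, for $a>0$, if $\theta_N-\theta_{N+1}=O(N^{-1-a})$. The power law $\theta_N=\theta_1N^{-a}$ is $a$-smooth.

The functions $[g(x,\cdot)-s]_+$, with $s$ in a bounded interval, are uniformly bounded and equicontinuous. So (1) gives, for every schedule,
$$\sup_{x\in\mathcal X}|\rho_N(x)-\rho(x)|\to0\quad\text{a.s.}\tag{4}$$

*3) Stored trajectories:* Iteration $j$ produces a trajectory $(\mathsf x^j,\mathsf u^j)$ of length $T_j$. Its cost-to-go from time $t$ is $J^j_t$, and $J^j:=J^j_0$. The set $\mathcal I^j$ indexes the trajectories stored after iteration $j$. The function $Q^j(x)$ is the least $J^i_t$ with $i\in\mathcal I^j$, $t\ge1$ and $x^i_t=x$, and it is $+\infty$ if there is none. The best stored cost is $V^j:=\min_{i\in\mathcal I^j}J^i$.

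### B. The Iterative Framework

The algorithm of [1] starts from $\mathcal I^0=\{0\}$ and $N_0\ge1$ samples. Iteration $j\ge1$ has three steps.

1. Starting at $x_S$, and until $x_F$ is reached, apply the first optimal input of
$$\mathcal J^j(x):=\min\ \textstyle\sum_{k=0}^{K-1}r(x_k,u_k)+Q^{j-1}(x_K).\tag{5}$$
The constraints are $x_0=x$, the dynamics, the state and input bounds, and $\rho_{N_{j-1}}(x_k)\le\delta$ for $k<K$. Ties are broken by a fixed rule.
2. Collect one sample per time-step, so that $N_j=N_{j-1}+T_j$.
3. Set $\mathcal I^j=\{i\in\mathcal I^{j-1}\cup\{j\}:\rho_{N_j}(x^i_t)\le\delta\ \ \forall t\}$.

Trajectory $j$ is determined by the first $N_{j-1}$ samples, so each $N_j$ is a stopping time. We write $\mathcal F^j:=\mathcal F_{N_j}$. A trajectory is *permanent* if step 3 never deletes it.

**Assumption IV.1** *(Initialization and length):* Trajectory $0$ is admissible and its states are robustly safe. There is a constant $T$ with $T_j\le T$ for all $j$. •

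Problem (5) is recursively feasible, and $\mathcal J^j$ decreases by at least the stage cost at each step [1, Propositions V.1 and V.2 and their proofs]. Every stored trajectory is a candidate at $x_S$. Hence
$$J^j\le\sum_{s<t}r(x^j_s,u^j_s)+\mathcal J^j(x^j_t)\le V^{j-1}\qquad\forall t.\tag{6}$$

A short horizon can stall learning even when $\mathbb P$ is known [5]. We exclude this separate obstruction as follows. Call a feasible trajectory $(\mathsf x,\mathsf u)$ *improvable* if there are $t\ge0$ and $\eta>0$ such that any admissible $\mathsf x',\mathsf x''$ within distance $\eta$ of it can be joined by a $K$-step path from $x'_t$ to $x''_{t+K}$ with these properties:

- it obeys the dynamics and the state and input bounds;
- each intermediate state is robustly safe or has $\rho\le\delta-\eta$;
- it costs at most $\sum_{s=t}^{t+K-1}r(x_s,u_s)-\eta$.

**Assumption IV.2** *(No spurious local minima):* Every feasible trajectory of length at most $T$ and cost above $J^*$ is improvable. •

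Finally, given $\eta>0$, a state is *critical* if it is exposed and $\rho(x)>\delta-\eta$. The problem has *at most $m$ contacts* if, for some $\eta>0$, every generated trajectory has at most $m$ critical states.

## V. Properties of the Scheme across Iterations

We first reduce convergence to the survival of trajectories.

**Proposition V.1** *(Permanent trajectories give convergence):* Let Assumptions IV.1 and IV.2 hold. Then $J^j\to J^*$ a.s. on the event that infinitely many trajectories are permanent.

*Proof.* Admissible trajectories of length at most $T$ form a compact set. By (4), accumulation points of the generated trajectories are feasible. Thus $\liminf J^j\ge J^*$.

Take a subsequence of permanent trajectories that converges to some $(\mathsf x,\mathsf u)$, with costs-to-go $J_t$. Suppose the limit is improvable, with parameters $t,\eta$. For large $i<j$ in the subsequence, the path from $x^j_t$ to $x^i_{t+K}$ is a candidate in (5), by (4) and the permanence of $i$. Then (6) gives
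$$J^j_t\le\sum_{s=t}^{t+K-1}r(x_s,u_s)-\eta+J^i_{t+K}.$$
In the limit, $J_t\le J_t-\eta$, which is impossible. So the limit has cost $J^*$. By (6), $J^j\le J^i$ whenever $i<j$ is permanent, and therefore $\limsup J^j\le J^*$. ∎

Next we describe how the certificate of a state evolves. Under Assumption III.1, let
$$q:=\min_w\mathbb P(w),\qquad \bar b:=\max\{\mathbb P(A):\mathbb P(A)<\beta\}.$$
Let $v(x):=\operatorname{VaR}^{\mathbb P}_\beta[g(x,w)]$ and $h_x:=\beta^{-1}[g(x,\cdot)-v(x)]_+$. Let $\sigma(x)$ be the standard deviation of $h_x$ under $\mathbb P$. When $\sigma(x)>0$, define
$$\psi_x:=\frac{h_x-\mathbb Ph_x}{\sigma(x)},\qquad\kappa_x:=\max\{\langle z,\psi_x\rangle:\mathbf 1^\top z=0,\ \|z\|\le1\},$$
and define the *margin*
$$M_N(x):=N\Big(\frac{\delta-\rho(x)}{\sigma(x)}-\hat{\mathbb P}_N\psi_x-\kappa_x\theta_N\Big).$$

The function $\psi_x$ depends continuously on $x$, and $|\psi_x|\le L:=q^{-1/2}$. Functions with mean zero and variance one form a compact set, so $\kappa_x$ lies between two positive constants. The *correlation matrix* of states $z_1,\dots,z_m$ is the covariance matrix of $(\psi_{z_1},\dots,\psi_{z_m})$.

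**Lemma V.2** *(Margins are random walks):* Let Assumption III.1 hold.

(i) A.s., the following holds for all large $N$ and all $x$. If $\sigma(x)=0$, then $\rho_N(x)=\rho(x)=\max_wg(x,w)$. Otherwise $\rho_N(x)=\delta-\sigma(x)M_N(x)/N$.

(ii) If $\sigma(x)>0$, then for all $N\ge1$ and $n\ge0$,
$$M_{N+n}(x)=\frac{N+n}{N}M_N(x)-\sum_{i=1}^n\psi_x(\hat w_{N+i})+n\hat{\mathbb P}_N\psi_x+\kappa_x(N+n)(\theta_N-\theta_{N+n}).\tag{7}$$

(iii) All correlations between states are at least $-\bar b/(1-\bar b)$. If $m\beta<1$, then any $m$ states with $\sigma>0$ share a point $w\in\mathcal W$ at which each $\psi_x(w)\le-q$.

*Proof.* By Assumption III.1, $\mathbb P(g(x,\cdot)>v(x))<\beta<\mathbb P(g(x,\cdot)\ge v(x))$. As $\mathcal W$ has finitely many subsets, these inequalities persist for all $\mu$ in a neighborhood of $\mathbb P$ that does not depend on $x$. For such $\mu$, (1) gives $\operatorname{CVaR}^\mu_\beta[g(x,w)]=v(x)+\mu h_x$.

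Eventually $\mathcal D_N$ lies in this neighborhood and is a full ball in the affine hull of the simplex. Maximizing over it proves (i) when $\sigma(x)>0$. The function $h_x$ vanishes somewhere, so $\sigma(x)=0$ forces $h_x=0$. This gives the other case.

Part (ii) follows by eliminating $(\delta-\rho(x))/\sigma(x)$ between the definitions of $M_N$ and $M_{N+n}$.

For (iii), note that $\mathbb P(h_x>0)\le\bar b$. By Cauchy–Schwarz, $(\mathbb Ph_x)^2\le\bar b\,\mathbb Ph_x^2$, which means
$$\mathbb Ph_x/\sigma(x)\le\sqrt{\bar b/(1-\bar b)}.$$
Since $\operatorname{Cov}(h_x,h_y)\ge-\mathbb Ph_x\,\mathbb Ph_y$, the correlation bound follows. If $m\beta<1$, then $m$ sets of the form $\{h_x>0\}$ cannot cover $\mathcal W$. Outside them, $\psi_x=-\mathbb Ph_x/\sigma(x)\le-q$, because $\mathbb Ph_x\ge q\max h_x\ge q\sigma(x)$. ∎

In particular, contacts have $\sigma>0$. Equation (7) explains the threshold. A trajectory with $m$ active constraints has $m$ margins that start at zero, and it survives only if they stay in the orthant. Under a power law with $a<1/2$, their drift has order $j^{-a}$. This suggests a survival probability near $j^{-ap(\Gamma)}$, whose sum over $j$ is finite when $ap(\Gamma)>1$. The survival events are dependent and involve the entire future, so the two directions need separate arguments.

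**Proposition V.3** *(Retention):* Let Assumptions III.1 and IV.1 hold, let $m\beta<1$, and fix the parameter $\eta$ that defines critical states. Let $\Gamma$ be a nonsingular $m\times m$ correlation matrix. Suppose $\theta_N=\theta_1N^{-a}$ with $1/a>\max\{2,p(\Gamma)\}$.

Consider the event that, for all large $j$, trajectory $j$ has at most $m$ critical states and their correlation matrix dominates a principal submatrix of $\Gamma$ entrywise. A.s. on this event, infinitely many trajectories are permanent.

*Proof.* By (4), noncritical states pass all sufficiently late checks. We may therefore suppose that every late trajectory has a critical state.

Write $N=N_{j-1}$. Call $j$ *good* if trajectory $j$ has between $1$ and $m$ critical states, they satisfy the correlation condition, and each has
$$\sigma(x)>0,\qquad M_N(x)\ge0,\qquad \hat{\mathbb P}_N\psi_x\ge-a\kappa_x\theta_N/2 .$$
This property is $\mathcal F^{j-1}$-measurable. Since $a<1/2$, Lemma V.2(i) and the law of the iterated logarithm show that all large $j$ are good on the event considered.

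For good $j$, stack the functions $\psi_x$ of the critical states into $\psi$, and put $Y_n=-\sum_{i\le n}\psi(\hat w_{N+i})$. The inequality $1-s^a\ge a(1-s)$ on $[0,1]$ gives $(N+n)(\theta_N-\theta_{N+n})\ge an\theta_N$. By (7), the vector of margins satisfies
$$M_{N+n}\ge Y_n+c_0\theta_Nn\mathbf 1\tag{8}$$
for a constant $c_0>0$.

*Step 1: Trials.* A trial starts at a good iteration. Put $R=C_0/\theta_N$, with $C_0\ge\theta_1$ chosen below. The trial ends in failure when a coordinate of $Y_n$ becomes negative, or in success when $Y_n\ge R\mathbf 1$, whichever comes first. The next trial starts at the first good iteration that begins at or after this time.

Let trial $i$ start at sample size $n_i$ and last for $D_i\ge1$ samples. Let $s_i$ be its probability of success given $\mathcal F_{n_i}$. For trials that never start, set all terms below to zero. Lemma A.1 with $p=1/a$ gives
$$s_i\ge c\,\mathbb E[D_i/n_i\mid\mathcal F_{n_i}].$$

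When all large $j$ are good, eventually $n_{i+1}\le n_i+(T+1)D_i$. Since $\log n_i\to\infty$, it follows that $\sum D_i/n_i=\infty$. A nonnegative adapted series converges a.s. wherever the series of its conditional expectations does. Hence $\sum s_i=\infty$. By the conditional Borel–Cantelli lemma, infinitely many trials succeed.

*Step 2: From success to permanence.* During a successful trial, the margins are nonnegative by (8). For one of them to become negative $k$ samples later, a coordinate of $Y$ must drop by more than $R+c_0\theta_Nk$. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, the conditional probability that this ever happens is at most
$$m\exp(-2c_0C_0/L^2).$$
Choose $C_0$ so that this is at most $1/2$.

Let $E_n$ be the event that, for some good $j\ge n$, all these margins stay nonnegative forever. We have shown that $\Pr(E_n\mid\mathcal F_N)\ge1/2$ for infinitely many $N$. By Lévy's zero–one law, $E_n$ occurs a.s. on the event considered. This holds for every $n$, and Lemma V.2(i) completes the proof. ∎

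On the other side of the threshold, the scheme repeatedly loses everything it has learned after some finite time.

**Proposition V.4** *(Collapse of the safe set):* Let Assumptions III.1 and IV.1 hold, and let the schedule be $a$-smooth. Let $z_1,\dots,z_m$ be contacts whose correlation matrix $\Gamma$ is nonsingular and satisfies $p(\Gamma)>\max\{2,1/a\}$.

Consider the event that, for all large $j$, trajectory $j$ contains states $z^j_1,\dots,z^j_m$ with $\rho_{N_{j-1}}(z^j_i)=\delta$ and $z^j_i\to z_i$. A.s. on this event, the set $\mathcal I^\infty$ of permanent indices is finite and
$$\liminf_{n\to\infty}\tfrac1n\,\#\{j\le n:\mathcal I^j=\mathcal I^\infty\}>0 .$$

*Proof.* Choose $\alpha<\min\{a,1/2\}$ and $p<p(\Gamma)$, both positive, with $\alpha p>1$. Then $p>2$. Choose $w^\circ$ with $\psi_{z_1}(w^\circ)=:3c_1>0$.

Smoothness gives $(N+n)(\theta_N-\theta_{N+n})\le CnN^{-a}$. For $n\le N$, this follows by summing increments. For $n>N$, it follows from $\theta_N=O(N^{-a})$.

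Write $N=N_{j-1}\ge j$. Call $j$ *good* if $j^{-\alpha}\le c_1$ and trajectory $j$ contains $m$ states, selected by a fixed rule, such that:

- their margins $M_N$ vanish;
- their correlation matrix is close enough to $\Gamma$ for Lemma A.2;
- the first state has $\psi(w^\circ)\ge2c_1$;
- for each state and all $n$, the last two terms of (7) sum to at most $nj^{-\alpha}$.

Goodness is $\mathcal F^{j-1}$-measurable. On the event considered, all large $j$ are good, by Lemma V.2(i) and the law of the iterated logarithm. For good $j$, define $Y$ from these states as in the previous proof. Then
$$M_{N+n}\le Y_n+nj^{-\alpha}\mathbf 1.\tag{9}$$

*Step 1: Lifetimes.* For good $j$, let $\ell_j$ be the first $k\ge0$ at which one of these margins is negative at sample size $N_{j+k}$. For other $j$, put $\ell_j=0$. For large good $j$, membership $j\in\mathcal I^n$ implies $\ell_j>n-j$.

Suppose $\ell_j\ge k$, where $1\le k\le j^{2\alpha}$. Consecutive checks are between $1$ and $T$ samples apart. Thus (9) implies $Y_n+(TL+n/\sqrt k)\mathbf 1\ge0$ for all $n\le k$. Lemma A.2 gives
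$$\Pr(\ell_j\ge k\mid\mathcal F^{j-1})\le Ck^{-p/2},\qquad1\le k\le j^{2\alpha}.\tag{10}$$
Since $\alpha p>1$, a.s. $\ell_j<j^{2\alpha}$ for all large $j$. Hence $\mathcal I^\infty$ is finite.

*Step 2: Old trajectories are often absent.* For each power of two $k$, split the iterations into consecutive blocks of length $k$. Mark a block if it contains some $j$ with $k\le\min\{\ell_j,j^{2\alpha}\}$. By (10), this has conditional probability at most $Ck^{1-p/2}$ at the start of the block. It is decided by the end of the next block.

Apply Azuma's inequality separately to the even and the odd blocks. For $k\le n^{2\alpha}$, the marked fraction of the first $\lceil n/k\rceil$ blocks is at most
$$Ck^{1-p/2}+(\log n)^{-2},$$
except with probability $2\exp(-cn^{1-2\alpha}/\log^4n)$. So a.s. this bound holds for all large $n$ and all such $k$.

Fix a power of two $k_0$ and an integer $j_0$. Call $n$ *young* if no $j\in[j_0,n-k_0]$ has $\ell_j>n-j$. This property is $\mathcal F^n$-measurable.

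Suppose $\ell_j<j^{2\alpha}$ for all $j\ge j_0$. If a time is not young, take a responsible $j$ and the power of two $k\ge k_0$ with $k\le\ell_j<2k$. The $k$-block of $j$ is marked, and the time lies in that block or one of the next two. The number of times up to $n$ that are not young is therefore eventually at most
$$6Cn\sum_{k=k_0,\,2k_0,\,4k_0,\dots}k^{1-p/2}+O(n/\log n).$$
As $p>2$, a deterministic choice of $k_0$ gives the young times lower density at least $1/2$.

*Step 3: Removing recent trajectories.* Fix an integer $k_1>Tk_0(L+1)/c_1$. Let $H_n$ be the event that all samples in iterations $n+1,\dots,n+k_1$ equal $w^\circ$. Then $\Pr(H_n\mid\mathcal F^n)\ge q^{Tk_1}$.

In the first coordinate of (9), a sample equal to $w^\circ$ contributes at most $-c_1$. Any other sample contributes at most $L+1$. On $H_n$, every good $j\in(n-k_0,n+k_1]$ therefore has a negative margin at sample size $N_{n+k_1}$.

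Apply the strong law for bounded martingale differences along each residue class modulo $k_1$, simultaneously for all $j_0$. For large $j_0$, the young times at which $H_n$ occurs have lower density at least $q^{Tk_1}/2$. At each such time, $\mathcal I^{n+k_1}$ has no index $j\ge j_0$. The nonpermanent indices below $j_0$ are eventually deleted, which proves the claim. ∎

We can now state the main result.

**Theorem V.5** *(Critical decay rate):* Fix $m\ge2$, $\beta\in(0,1)$ and $a>0$.

(i) Suppose $a\le1/p_*(m,\beta)$ and $\theta_N=\theta_1N^{-a}$. Then $J^j\to J^*$ a.s. for every problem that satisfies Assumptions III.1, IV.1 and IV.2 and has at most $m$ contacts.

(ii) Suppose $a>1/p_*(m,\beta)$. For every $K\ge2$, there is a problem as in (i) on which, for every norm and every $a$-smooth schedule,
$$\liminf_{n\to\infty}\frac1n\sum_{j=1}^n(J^j-J^*)>0\quad\text{a.s.}\tag{11}$$
This problem has linear dynamics, polytopic bounds, a strictly convex quadratic cost, and $g$ affine in $x$.

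*Proof.* In (i), $p_*$ is finite, so $m\beta<1$. Since $\bar b<\beta$,
$$2\le p(\Gamma_{m,\bar b})<p_*(m,\beta)\le1/a .$$
For large $j$, the critical states of trajectory $j$ have $\sigma>0$, by Lemma V.2(i). By Lemma V.2(iii), the event in Proposition V.3 with $\Gamma=\Gamma_{m,\bar b}$ has probability one. Proposition V.1 then applies.

For (ii), take $b<\min\{\beta,1/m\}$ close enough to this bound that $p(\Gamma_{m,b})>1/a$. Avoid the finitely many values excluded in Section VI, and apply Proposition VI.1(i). ∎

The collapse is not special to that example. Let $\mathsf x^*$ be optimal for (3), and put $\mathcal T=\{t:\rho(x^*_t)=\delta\}$. Call $s\in\mathcal T$ *binding* if $x^*_s$ is exposed and every admissible trajectory near $\mathsf x^*$ can be made strictly cheaper by arbitrarily small admissible changes of the following kind:

- only the inputs at times $s-1,\dots,s+K-2$ and the states at times $s,\dots,s+K-2$ change;
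- the states at times in $\mathcal T\setminus\{s\}$ do not change.

For a single integrator with a smooth cost, inactive bounds and $K\ge2$, a contact is binding if the gradient of the total cost with respect to $x_s$ is nonzero.

**Theorem V.6** *(Generic loss of the optimum):* Fix a finite $\mathcal W$, an $a$-smooth schedule, and all other data except $\mathbb P$. Let Assumption IV.1 hold. For Lebesgue-almost every $\mathbb P$, the following is true.

Suppose (3) has a unique optimizer $\mathsf x^*$, and its states at some $m\ge2$ binding times have a nonsingular correlation matrix $\Gamma$ with $p(\Gamma)>\max\{2,1/a\}$. Then a.s. $V^j\not\to J^*$.

*Proof.* Each generated trajectory is a function of a finite string of samples. All states that can ever be generated therefore lie in a countable set that does not depend on $\mathbb P$.

If a fixed $x$ is a contact, then $v+\beta^{-1}\mathbb P[g(x,\cdot)-v]_+=\delta$ for some value $v$ of $g(x,\cdot)$ below its maximum. This confines $\mathbb P$ to finitely many proper affine subspaces of the simplex. Hence, for almost every $\mathbb P$, no generated state is a contact and Assumption III.1 holds. Fix such a $\mathbb P$.

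Suppose $V^j\to J^*$. By (4), (6) and uniqueness, $\mathsf x^j\to\mathsf x^*$. Let $s$ be binding. Concatenate the part of $\mathsf x^j$ up to time $s-1$, the plan computed at that time, and the stored tail that realizes its terminal cost. The result has length at most $2T+K$, satisfies $\rho_{N_{j-1}}\le\delta$, and costs at most $V^{j-1}$. It too converges to $\mathsf x^*$.

For large $j$, the risk constraints of this plan are strict at times outside $\mathcal T$. If also $\rho_{N_{j-1}}(x^j_s)<\delta$, the binding property gives a cheaper candidate in (5), which is impossible. So equality holds, and Proposition V.4 applies.

Thus $V^j=\min_{i\in\mathcal I^\infty}J^i$ infinitely often, and some permanent trajectory has cost $J^*$. It is feasible by (4), so it equals $\mathsf x^*$. Then a generated state is a contact, a contradiction. ∎

This theorem concerns $V^j$ rather than $J^j$ because a horizon that covers the whole task needs no stored trajectories.

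The last result of this section shows that small radii are compatible with convergence if they decrease in steps.

**Theorem V.7** *(Staircase schedules):* Let Assumptions IV.1 and IV.2 hold, and put $\Delta_N=\theta_N-\theta_{N+1}$. Then $J^j\to J^*$ a.s. in each of the following cases.

(i) $\mathcal W$ is finite and $\limsup_N\sqrt N\Delta_N>0$.

(ii) $\mathcal W$ is compact, the distance is the 1-Wasserstein distance, and $\Delta_N\ge4\,\mathbb E\|\hat{\mathbb P}_{N-T}-\mathbb P\|$ for infinitely many $N$.

*Proof.* For $N\ge N_0+T$, let
$$S_N:=\{\|\hat{\mathbb P}_n-\mathbb P\|\le\Delta_N/2\ \ \forall n\ge N-T\}.$$
Suppose $S_N$ occurs and $N_{j-1}\le N<N_j$. For $k\ge j$ and $\mu\in\mathcal D_{N_k}$,
$$\|\mu-\hat{\mathbb P}_{N_{j-1}}\|\le\theta_{N+1}+\Delta_N\le\theta_{N_{j-1}}.$$
So $\mathcal D_{N_k}\subseteq\mathcal D_{N_{j-1}}$, and trajectory $j$ is permanent.

The event that infinitely many $S_N$ occur is invariant under finite permutations of the samples. By the Hewitt–Savage law and Proposition V.1, it suffices to show $\limsup\Pr(S_N)>0$.

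The sequence $\|\hat{\mathbb P}_n-\mathbb P\|$ is a reverse submartingale. In case (ii), Doob's inequality gives $\Pr(S_N)\ge1/2$ infinitely often.

In case (i), fix $\epsilon>0$. By Donsker's theorem, $\sqrt N(\hat{\mathbb P}_{\lfloor Ns\rfloor}-\mathbb P)$ converges in law to $B_s/s$ on each interval $[1,A]$, where $B$ is a Brownian motion. By time inversion,
$$c_\epsilon:=\Pr\big(\sup\nolimits_{s\ge1}\|B_s/s\|<\epsilon\big)>0.$$
Doob's inequality bounds the probability that $\|\hat{\mathbb P}_n-\mathbb P\|>\epsilon/\sqrt N$ for some $n\ge AN$ by $C/(A\epsilon^2)$. Taking $A$ large yields
$$\liminf_N\Pr\big(\sup\nolimits_{n\ge N}\|\hat{\mathbb P}_n-\mathbb P\|\le\epsilon/\sqrt N\big)\ge c_\epsilon/2.$$
As $\epsilon$ is arbitrary, the claim follows. ∎

**Remark V.8** *(Rounding):* Let $\theta_N\ge cN^{-1/2}$ be a schedule and let $\gamma>1$. In the spirit of the doubling trick of online learning, define
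$$\theta^\gamma_N:=\gamma^{\lceil\log_\gamma\theta_N\rceil}\in[\theta_N,\gamma\theta_N).$$
Each drop of $\theta^\gamma$ is at least $(1-1/\gamma)\theta_N$, so Theorem V.7(i) applies for finite $\mathcal W$. Rounding only enlarges the ambiguity sets. It therefore preserves their reliability and the safety guarantee of [1]. •

**Remark V.9** *(Nestedness fails):* Let Assumptions III.1 and IV.1 hold, with $|\mathcal W|\ge2$. For large $j$, the inclusion $\mathcal D_{N_j}\subseteq\mathcal D_{N_{j-1}}$ used in [1, Proposition V.3] forces
$$\|\hat{\mathbb P}_{N_j}-\hat{\mathbb P}_{N_{j-1}}\|\le\theta_{N_{j-1}}-\theta_{N_j}.$$
The right side is summable. With conditional probability at least $q^T$, all samples of iteration $j$ equal one fixed point, and then the left side is at least $c/j$ for large $j$. So the left side is a.s. not summable. Under every schedule, the inclusion fails infinitely often. •

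## VI. Example

*1) Setup:* A vehicle passes over $m$ gates, at most one of which is raised at a time. Fix $m,K\ge2$ and put $T=m+K+2$. The state is $x=(y,\chi)$. The height obeys $y_{t+1}=y_t+u_t$. The clock $\chi\in\mathbb R^T$ is a shift register that visits the unit vectors $e_0,\dots,e_{T-1}$ and then $0$. Let
$$\mathcal X=\{\chi\ge0,\ 0\le y\le\mathbf 1^\top\chi\le1\},\qquad\mathcal U=[-1,1],\qquad r=y^2+u^2+|\chi|^2,$$
with $x_S=(1,e_0)$ and $x_F=0$.

Let $\mathcal W=\{0,\dots,m\}$ and $\mathbb P(i)=b$ for $i\ge1$, where $0<b<\min\{\beta,1/m\}$. We exclude the finitely many $b$ that violate Assumption III.1. The constraint function is
$$g(x,w)=\delta-y+\frac34\sum_{i=1}^{m+1}\chi^{(i)}+\frac18\sum_{i=1}^m\chi^{(i)}\mathbb 1\{w=i\}.$$
The initial trajectory has $y_t=1$ for $t<T$. Every admissible trajectory has length $T$, so Assumption IV.1 holds.

At times $i=1,\dots,m$, the true risk constraint and its counterpart in iteration $j$ are
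$$y_i\ge\bar y:=\frac34+\frac b{8\beta},\qquad y_i\ge\bar y^j_i:=\frac34+\frac18\max_{\mu\in\mathcal D_{N_{j-1}}}\min\Big\{\frac{\mu(i)}\beta,1\Big\}.$$
Both read $y_{m+1}\ge3/4$ at time $m+1$, and $y_t\ge0$ at other times. Generated states can thus be exposed only at times $1,\dots,m$, so the problem has at most $m$ contacts.

To verify Assumption IV.2, note that the feasible heights form a box and the cost is smooth and convex. A nonoptimal trajectory can therefore be improved by changing one height $y_s$. Use the window that starts at $s-1$, and slightly raise any intermediate gate height equal to $\bar y$. The improvement persists under small changes of the endpoints.

*2) Results:*

**Proposition VI.1** *(Three behaviors on one problem):* For this problem and any norm, each of the following holds a.s.

(i) Every $a$-smooth schedule with $a>1/p(\Gamma_{m,b})$ has linear regret, as in (11). This includes $\theta_N=cN^{-1/2}$ and $\theta_N=c\sqrt{\log(N+2)/N}$ for every $c>0$.

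(ii) Under a power law with $a\le1/p(\Gamma_{m,b})$, one has $a<1/m$ and $\liminf_j j^a(J^j-J^*)>0$.

(iii) Let $\theta_N=c\sqrt{\log(N+2)/N}$ and $1<\gamma\le2$. Under the rounded schedule $\theta^\gamma$, one has $|J^j-J^*|=O(\sqrt{\log j/j})$.

*Proof.* We first compute the closed loop. At times $t\le m$, the derivative of the planned cost with respect to $y_{t+1}$ is
$$2(3y_{t+1}-y_t-y_{t+2})\ge2(9/4-2)>0.\tag{12}$$
Hence $y^j_i=\bar y^j_i$ for $1\le i\le m$, and $y^j_{m+1}=3/4$. The optimizer has the same form, with $\bar y$ in place of $\bar y^j_i$.

At time $m+1$, the plan ends at a stored height $\xi$ belonging to time $T-1$. Define $A_0=0$, $A_1=1$ and $A_{s+1}=3A_s-A_{s-1}$. For given $\xi$, the best plan is
$$y_{m+1+s}=\big(\tfrac34A_{K-s}+\xi A_s\big)/A_K\in[0,1].$$
Its cost, including the terminal cost $2\xi^2+1$, is a strictly convex quadratic in $\xi$. The minimizer is $\xi^*=3/(4A_{K+1})$.

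From time $m+2$ on, the horizon covers the rest of the task, and so $y^j_{T-1}=y^j_{m+2}/A_K$. Using $A_K^2-A_{K-1}A_{K+1}=1$, we obtain
$$y^j_{T-1}-\xi^*=A_K^{-2}(\xi-\xi^*).$$
By induction, all stored heights at time $T-1$ exceed $\xi^*$, the controller selects the smallest, and
$$y^j_{T-1}-\xi^*=A_K^{-2k_j}(1-\xi^*),\qquad k_0=0,\quad k_j=1+\max_{i\in\mathcal I^{j-1}}k_i .$$

Let $\Phi$ be the cost incurred before time $m+1$, as a function of the gate heights. The remaining cost is quadratic in $y^j_{m+2}$. Therefore, for a constant $C_1>0$,
$$J^j-J^*=\Phi(\bar y^j)-\Phi(\bar y\mathbf 1)+C_1A_K^{-4k_j}.\tag{13}$$

For (i), the contacts $z_i=(\bar y,e_i)$ have $h_{z_i}$ proportional to $\mathbb 1\{w=i\}$. Their correlation matrix is $\Gamma_{m,b}$, and $p(\Gamma_{m,b})>m\ge2$. Proposition V.4 applies with probability one. So $k_j$ takes one fixed value on a set of positive lower density. Since $\bar y^j\to\bar y\mathbf 1$, equation (13) gives (11). The two stated schedules are $a$-smooth for all $a<1/2$, so they are included.

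For (ii), $a<1/2$ and the law of the iterated logarithm give $\bar y^j_i-\bar y\ge cj^{-a}$ eventually. Now use (12) and (13).

For (iii), the same law shows that the event $S_N$ from the proof of Theorem V.7 occurs at all late drops of $\theta^\gamma$. Late drops are more than $T$ samples apart, and each divides the radius by $\gamma$. Each thus yields a distinct permanent trajectory. Since $k_j$ is at least the number of permanent indices below $j$,
$$k_j\ge\log_\gamma(1/\theta_{N_{j-1}})-O(1).$$
As $A_K\ge3$, the last term of (13) is $O(\theta_{N_{j-1}})$. So is the difference of the first two terms. ∎

## VII. Conclusions

When trajectories are deleted on losing their certificate, reliable and consistent ambiguity sets do not ensure that iterative MPC learns the optimum. Under Assumptions III.1, IV.1 and IV.2, power-law radii succeed on all problems with at most $m\ge2$ contacts exactly when $a\le1/p_*(m,\beta)$. Staircase radii succeed at the statistical scale $N^{-1/2}$.

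The negative results concern the deletion rule of [1]. They do not cover variants that intersect successive ambiguity sets or recheck every past trajectory. The threshold for continuous distributions and for divergence balls remains open, as does the case of unbounded iteration lengths.

## Appendix

We prove two random walk estimates, uniformly over the increments that the controller may select. Throughout, $\mathcal W$ is finite and $\Gamma$ is a nonsingular $m\times m$ correlation matrix. Each coordinate of the vector-valued function $\psi$ on $\mathcal W$ has mean zero and variance one, and so is bounded by $L$. Put
$$Y_n=-\sum_{i=1}^n\psi(\hat w_i),\qquad\tau=\inf\{n:Y_n\not\ge0\},\qquad\nu_R=\inf\{n:Y_n\ge R\mathbf 1\}.$$

We use Slepian's inequality [13]. Suppose two centered Gaussian vectors have equal variances, and the covariance matrix of the first dominates that of the second entrywise. Then the first is at least as likely to dominate any given vector.

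**Lemma A.1** *(Success probability per unit time):* Let $p>\max\{2,p(\Gamma)\}$. There is $c>0$ such that
$$\Pr(\nu_R<\tau)\ge cR^{-p}\,\mathbb E[\nu_R\wedge\tau]\qquad\forall R\ge1,$$
whenever the covariance of $\psi$ dominates a principal submatrix of $\Gamma$ entrywise and $\psi(w)\le-q\mathbf 1$ for some $w$.

*Proof.* Choose an integer $\Lambda\ge2$ for which the probability in (2) is at least $2\Lambda^{-p}$. Removing coordinates can only increase this probability. The same holds for increasing correlations, by Slepian's inequality on finite time grids and continuity of the paths. For integers $R$, let
$$E_R:=\{Y_n>-R\mathbf 1\ \ \forall n\le\Lambda^2R^2,\ \ Y_{\Lambda^2R^2}>\Lambda R\mathbf 1\}.$$

There is an integer $R_0\ge1$ such that $\Pr(E_R)\ge\Lambda^{-p}$ for all $R\ge R_0$ and all allowed $\psi$. Otherwise, by compactness, there are counterexamples with $R\to\infty$ and $\psi$ convergent. By Donsker's theorem, the rescaled walks converge to a Brownian motion with an allowed covariance. The event in (2) is open, so $\liminf\Pr(E_R)\ge2\Lambda^{-p}$, a contradiction.

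Put $R_k=\Lambda^kR_0$ and $\pi_k=\Pr(\nu_{R_k}<\tau)$. From any point of the orthant, $\lceil R_0/q\rceil$ consecutive samples equal to $w$ reach level $R_0$ without leaving the orthant. Hence $\pi_0\ge c$ and $\mathbb E[\nu_{R_0}\wedge\tau]\le C$.

Applying $E_{R_k}$ to the increments after $\nu_{R_k}$ gives
$$\pi_{k+1}\ge\Lambda^{-p}\pi_k.\tag{A.1}$$
From any point of the orthant, the event $E_{R_k}$ for the next increments also forces $\nu_{R_{k+1}}\wedge\tau$ to occur within $\Lambda^2R_k^2$ steps. Comparison with a geometric variable gives
$$\mathbb E[\nu_{R_{k+1}}\wedge\tau-\nu_{R_k}\wedge\tau]\le\pi_k\Lambda^{p+2}R_k^2.\tag{A.2}$$

Let $l$ be the first index with $R_l\ge R$. By (A.1), $\pi_k\le\Lambda^{p(l-k)}\pi_l$ for $k\le l$. Summing (A.2) and using $p>2$, we get
$$\mathbb E[\nu_R\wedge\tau]\le C\pi_l\Lambda^{pl}\Big(1+\sum_{k<l}\Lambda^{(2-p)k}\Big)\le CR^p\Pr(\nu_R<\tau).\qquad∎$$

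The second estimate follows the supermartingale method of [14], [15].

**Lemma A.2** *(Exit under a small drift):* Let $0<p<p(\Gamma)$ and $h\ge0$. There are $\epsilon,C>0$ such that, whenever the covariance of $\psi$ is within $\epsilon$ of $\Gamma$,
$$\Pr\big(Y_k+(h+k/\sqrt n)\mathbf 1\ge0\ \ \forall k\le n\big)\le Cn^{-p/2}\qquad\forall n\ge1.$$

*Proof.* It suffices to treat large $n$. Fix $p_1\in(p,p(\Gamma))$. For $s>0$, the open cone $\{y:(I+s\mathbf 1\mathbf 1^\top)y>0\}$ contains the closed orthant minus the origin. By continuity, its image under $\Gamma^{-1/2}$ has exit exponent $p_2>p_1$ when $s$ is small. Let $\phi$ be the corresponding eigenfunction, and set
$$G(y)=|z|^{p_1}\phi(z/|z|),\qquad z=\Gamma^{-1/2}y .$$
On the closed orthant minus the origin, $G$ is smooth and comparable to $|y|^{p_1}$. Its derivatives of order $i$ are $O(|y|^{p_1-i})$, and
$$\operatorname{tr}(\Gamma\nabla^2G)=\big[p_1(p_1+m-2)-p_2(p_2+m-2)\big]|z|^{p_1-2}\phi\le-c|y|^{p_1-2}.$$

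Let $X_k=Y_k+(H+h+k/\sqrt n)\mathbf 1$, where $H>2\sqrt m(L+1)$, and let $R=\sqrt n/\log n$. For $y\ge H\mathbf 1$ with $|y|\le R$, Taylor's formula gives
$$\mathbb E[G(X_{k+1})-G(X_k)\mid X_k=y]\le|y|^{p_1-2}\Big(-c+C\Big(\epsilon+\frac1H+\frac1{\log n}\Big)\Big).$$
This is nonpositive for small $\epsilon$, a large fixed $H$, and large $n$.

Stop $X$ when it first leaves $\{y\ge H\mathbf 1,\ |y|\le R\}$. The stopped process remains in the orthant, so $G(X)$ is a nonnegative supermartingale. The probability of stopping with $|X|>R$ is therefore at most $CR^{-p_1}$.

By the Berry–Esseen theorem, the first coordinate rises by more than $2R$ in each block of $\lceil R^2\rceil$ steps with probability at least $c$. So the probability of not stopping by time $n$ is at most $\exp(-c\log^2n)$.

The event in the statement implies one of these two outcomes. Its probability is at most
$$Cn^{-p_1/2}(\log n)^{p_1}+\exp(-c\log^2n)\le Cn^{-p/2}.\qquad∎$$
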